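\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\zshor}{z_{\mathrm{Shor}}}
\newcommand{\zsep}{z_{\mathrm{SEP}}}

\title{Limits on closing the Shor gap in\\ quadratic optimization with two ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a quadratic function over a product of two unit
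balls, scaled so that its bilinear part has spectral norm one. If the Shor
relaxation has gap $\Delta$, then adding the Lorentz separable constraint of
Burer and Anstreicher raises the bound by at least $\Delta^{3/2}/8$. When both
balls have dimension at least two, no semidefinite relaxation whose constraints
are independent of the objective has a better exponent, whatever its size. In
particular, no such relaxation closes a fixed positive fraction of the Shor gap
for all objectives. For the two-trust-region subproblem, where the ellipsoids
are part of the data, the corresponding exponent for the Lorentz separable
constraint is exactly two.
\end{abstract}

\section{Introduction}

A quadratic problem in two blocks of variables, each confined to an ellipsoid,
can be put in the form
\begin{equation}\label{eq:balls}
z^*=\min\{c^Tx+d^Ty+x^TQx+y^TPy+y^TRx \,:\, \norm{x}\le1,\ \norm{y}\le1\},
\end{equation}
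with $x\in\Rbb^m$ and $y\in\Rbb^n$. A close relative is the two-trust-region
subproblem (TTRS),
\begin{equation}\label{eq:ttrs}
z^*=\min\{x^TQx+c^Tx \,:\, \norm{x}\le1,\ \norm{Ax+b}\le1\},
\end{equation}
for which we write $y=Ax+b$. For either problem let $\zshor$ be the value of
the Shor semidefinite programming (SDP) relaxation, and let
$\Delta=z^*-\zshor$ be the \emph{Shor gap}.

The Lorentz separable cone $\SEP(n+1,m+1)$ is generated by the matrices
$(1;y)(1;x)^T$ with $\norm{x}\le1$ and $\norm{y}\le1$. It has a semidefinite
representation of polynomial size, due to Hildebrand \cite{Hil}. Burer and
Anstreicher \cite{BA26} strengthen the Shor relaxation by requiring the
linearization of $(1;y)(1;x)^T$ to lie in this cone. We denote the resulting
bound by $\zsep$. They prove that a rank-two extreme point of the Shor
relaxation is never strictly feasible for the new constraint. In their
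experiments the constraint closes the whole gap, to numerical tolerance, on 90
instances of \eqref{eq:balls} and 242 instances of \eqref{eq:ttrs}. They also
give an instance of \eqref{eq:ttrs} on which it closes about 61\% of the gap.
This raises two questions. How much of the gap does the constraint always
close, and how much more could be guaranteed by a stronger relaxation?

The earlier results that we know of on the first question are qualitative or
computational. Ai and Zhang \cite{AZ} characterize the instances of TTRS with
$\Delta>0$. The SOC-RLT constraints of \cite{BA13} and the Kronecker product
constraint of \cite{Ans} often reduce the gap, and conditions under which added
cuts strictly improve the bound appear in \cite{CL,YWAS}. On the second
question, Scheiderer \cite{Sch18} introduced a method for proving that a convex
set has no exact semidefinite representation of any size, which Fawzi
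\cite{Faw} simplified and applied to separable quantum states. A result of that
kind would still allow a relaxation that always closes, say, 99\% of the gap.

In Section~\ref{sec:relax} we decompose the feasible points of the SEP
relaxation. In Section~\ref{sec:guarantee} we deduce that every instance of
\eqref{eq:balls} with $\Delta>0$ satisfies
\[
\zsep-\zshor\ \ge\ \frac{\Delta^{3/2}}{8\norm{R}^{1/2}}.
\]
Section~\ref{sec:limit} contains our main result, Theorem~\ref{thm:main}, which
shows that this is best possible up to a constant factor. Let $\min(m,n)\ge2$,
and fix any SDP relaxation $\Rcal$ of \eqref{eq:balls} whose constraints do not
depend on the objective. Then for every small $g>0$ there is an objective with
\[
\norm{R}=1,\qquad \Delta\ge g,\qquad z_\Rcal-\zshor\le Cg^{3/2},
\]
where $z_\Rcal$ is the bound given by $\Rcal$ and $C$ depends only on $\Rcal$.
Already for two disks in the plane, therefore, every such relaxation closes an
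arbitrarily small fraction of the gap on some instances.

In Section~\ref{sec:ttrs} we turn to TTRS. For strictly feasible instances we
prove a guarantee of order $\Delta^2$ for the SEP constraint, and we give
explicit two-variable instances on which it is tight to within a factor of 90.
We also exhibit a pair of ellipsoids in each dimension $n\ge5$ for which no
objective-independent SDP relaxation closes a fixed fraction of the gap.

\medskip
\noindent{\bf Notation.}
Vertical concatenation is written $(a;b)$. The symbol $\norm{\cdot}$ is the
Euclidean norm of a vector or the spectral norm of a matrix, and
$\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the Frobenius and nuclear norms. We
allow constant terms in objectives, since they affect none of the differences
under study.

\section{The Shor and SEP relaxations}\label{sec:relax}

In this section we treat \eqref{eq:balls} and \eqref{eq:ttrs} together. The
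vector of variables is $\xi=(x;y)$ in the first problem and $\xi=x$ in the
second. Let $f$ be the objective, let $q_1=1-\norm{x}^2$ and
$q_2=1-\norm{y}^2$, and let $F=\{\xi: q_1\ge0,\ q_2\ge0\}$. For TTRS we assume
throughout that some point has $q_1>0$ and $q_2>0$. A point with $q_1=q_2=0$
will be called a \emph{corner}.

Put $U_\xi=(1;\xi)(1;\xi)^T$, with rows and columns indexed from zero. For a
quadratic polynomial $p$, let $U[p]$ be the linear function of the symmetric
matrix $U$ that satisfies $U_\xi[p]=p(\xi)$ for all $\xi$. The values $z^*$,
$\zshor$ and $\zsep$ are the minima of $U[f]$ over the compact convex sets
\begin{align*}
\Hcal&=\conv\{U_\xi:\xi\in F\},\\
\Scal&=\{U\succeq0: U_{00}=1,\ U[q_1]\ge0,\ U[q_2]\ge0\},\\
\Rcal_{\SEP}&=\{U\in\Scal: Z(U)\in\SEP\},
\end{align*}
where $Z(U)$ is obtained by applying $U[\cdot]$ to each entry of
$(1;y)(1;x)^T$. Every $U\in\Rcal_{\SEP}$ satisfies
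\begin{equation}\label{eq:rlt}
U[(1-\bar x^Tx)(1-\bar y^Ty)]=(1;-\bar y)^TZ(U)(1;-\bar x)\ge0
\quad\text{whenever }\norm{\bar x}=\norm{\bar y}=1.
\end{equation}
Our guarantees use no other consequence of the SEP constraint. They therefore
hold for the SOC-RLT and Kronecker relaxations as well, since both imply
\eqref{eq:rlt}.

The \emph{support} of $U\in\Scal$ is the affine subspace
$\{\xi:(1;\xi)\in\range U\}$. The value $U[p]$ depends only on the restriction
of $p$ to the support. We call a line $L$ \emph{interlacing} if $q_1$ and $q_2$
are strictly concave on $L$, each has two real roots there, and the four roots
strictly alternate. Equivalently, $L$ has an affine parametrization
$\xi(\theta)$ in which
\begin{equation}\label{eq:interlace}
q_1=\alpha_1\theta(1+e_1-\theta),\qquad
q_2=\alpha_2(\theta+e_2)(1-\theta),\qquad \alpha_1,\alpha_2,e_1,e_2>0.
\end{equation}
Such a line meets $F$ in the segment $0\le\theta\le1$. Interlacing lines are a
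geometric form of the rank-two condition in \cite{AZ}. We first observe that a
moving line can stop being interlacing only at a corner.

\begin{lemma}\label{lem:sweep}
Let $L$ be an interlacing line, $w$ a vector, and $I$ an interval containing
zero. If no line $L+hw$ with $h\in I$ contains a corner, then all of these
lines are interlacing. In particular they all meet $F$.
\end{lemma}

\begin{proof}
The leading coefficient of $\theta\mapsto q_i(\xi(\theta)+hw)$ is $-\alpha_i$
for every $h$, and the other coefficients are continuous in $h$. So the set of
$h\in I$ for which $L+hw$ is interlacing is open in $I$. At a limit point of
this set the roots are real and alternate weakly. Equality of two consecutive
roots would give a corner, so the set is also closed in $I$.
\end{proof}

The next lemma splits a point of the SEP relaxation into a part that lies in
$\Hcal$ and a remainder supported on an interlacing line. The weight of the
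first part is bounded below in terms of the line.

\begin{lemma}\label{lem:split}
Let $U\in\Rcal_{\SEP}\setminus\Hcal$. Then
$U=\kappa\hat U+(1-\kappa)\bar U$, where $\hat U\in\Hcal$, $\bar U\in\Scal$,
$\bar U[q_1]=\bar U[q_2]=0$, the support of $\bar U$ is an interlacing line
\eqref{eq:interlace}, and
\[
\frac{e}{2+e}\le\kappa<1,\qquad e=\min(e_1,e_2).
\]
Moreover $\mu=\bar U[\theta]$ and $v=\bar U[(\theta-\mu)^2]$ are given by
$\mu=e_2/(e_1+e_2)$ and $v=(1-\mu)(\mu+e_2)$.
\end{lemma}

\begin{proof}
Among all decompositions $U=\kappa\hat U+(1-\kappa)\bar U$ with
$\hat U\in\Hcal$, $\bar U\in\Scal$ and $\kappa\in[0,1]$, choose one with
$\kappa$ maximal. It exists by compactness, and $\kappa<1$. The support of
$\bar U$ contains no corner $p$. Otherwise
$(\bar U-\epsilon U_p)/(1-\epsilon)$ would lie in $\Scal$ for small
$\epsilon>0$, and $\kappa$ could be increased.

Write $\bar U$ as a convex combination of extreme points of $\Scal$ with
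positive weights, and let $U'$ be any one of them. By maximality of $\kappa$,
$U'$ does not have rank one. An extreme point of rank $r$ has at least
$r(r+1)/2$ active linear constraints \cite{Pat}, and only three are available.
Hence $U'$ has rank two and $U'[q_1]=U'[q_2]=0$. It follows that
$\bar U[q_1]=\bar U[q_2]=0$.

Write $U'=U_{\xi_0}+(0;\zeta)(0;\zeta)^T$, with support
$L=\{\xi_0+t\zeta: t\in\Rbb\}$. Since $U'[q_i]=0$, on $L$ we have
$q_i=\beta_i(1-t^2)+\beta_i't$ with $\beta_i\ge0$. The $\beta_i$ are not both
zero, because $\zeta\ne0$. If $\beta_1=0$, then $x$ is constant on $L$, so
$q_1$ vanishes on $L$ and a root of $q_2$ is a corner. The case $\beta_2=0$ is
excluded in the same way. Each $q_i$ therefore has two real roots with product
$-1$. As there is no common root, the roots alternate and $L$ is interlacing.
If the support of $\bar U$ were larger than $L$, Lemma~\ref{lem:sweep} would
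produce arbitrarily distant translates of $L$ that meet the bounded set $F$. So
the support is $L$.

Parametrize $L$ as in \eqref{eq:interlace}, and let
$\omega=-\bar U[\theta(1-\theta)]$. The equations $\bar U[q_i]=0$ read
$\omega=e_1\mu=e_2(1-\mu)$. They give the stated formulas for $\mu$ and
$v=\omega+\mu-\mu^2$, and also $\omega=e_1e_2/(e_1+e_2)\ge e/2$.

Let $\bar x$ be the value of $x$ at $\theta=0$ and $\bar y$ the value of $y$ at
$\theta=1$. Both are unit vectors. There are positive multiples $\ell_1$ of
$1-\bar x^Tx$ and $\ell_2$ of $1-\bar y^Ty$ that restrict to $\theta$ and
$1-\theta$ on $L$, and both are nonnegative on $F$. Write $\kappa\hat U$ as a
positive combination of matrices $U_p$ with $p\in F$. We claim that
\begin{equation}\label{eq:atom}
\ell_1(p)\ell_2(p)\le1
\end{equation}
for each such $p$. This is clear if $p\in L$. Otherwise put $w=p-\xi(0)$, and
use coordinates $(\theta,h)$ for the point $\xi(\theta)+hw$ of the plane
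through $L$ and $p$. Suppose that this plane contains a corner $p'$ at height
$h'$ with $|h'|<1$. Choose $\tau>1$ with $\tau h'^2<1$, and consider
\[
M=(1-\kappa)\bar U+\epsilon U_p-\tau\epsilon U_{p'}.
\]
In the coordinates $(1,\theta,h)$, the leading $2\times2$ block of $M$ tends to
a positive definite matrix as $\epsilon\downarrow0$. The last diagonal entry is
$\epsilon(1-\tau h'^2)$, and the other entries are $O(\epsilon)$. Taking a
Schur complement shows that $M\succeq0$ for small $\epsilon>0$. Also
$M[q_i]=\epsilon q_i(p)\ge0$. Then
$U=(\kappa\hat U-\epsilon U_p+\tau\epsilon U_{p'})+M$ is a decomposition with
weight $\kappa+(\tau-1)\epsilon$, contradicting maximality.

By Lemma~\ref{lem:sweep}, every line $L+hw$ with $|h|<1$ meets $F$. On the
plane we have $\ell_1+\ell_2=1+\beta h$ for some $\beta$, and this function is
nonnegative on $F$, so $|\beta|\le1$. Thus $\ell_1(p)+\ell_2(p)\le2$, which
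proves \eqref{eq:atom}. Now \eqref{eq:rlt} gives
$0\le U[\ell_1\ell_2]\le\kappa-(1-\kappa)\omega$, and hence
$\kappa\ge\omega/(1+\omega)\ge e/(2+e)$.
\end{proof}

We now bring in the objective. The Shor relaxation is strictly feasible, so SDP
duality provides $\lambda_1,\lambda_2\ge0$ and a sum $S$ of squares of affine
functions such that
\begin{equation}\label{eq:dual}
f-\zshor=S+\lambda_1q_1+\lambda_2q_2.
\end{equation}
When $\Delta>0$, let $\phi=(\zsep-\zshor)/\Delta$ be the fraction of the gap
that the SEP constraint closes.

\begin{corollary}\label{cor:split}
Suppose that $\Delta>0$ and $\phi<1$. After interchanging the two constraints
if necessary, there is a matrix $\bar U$ as in Lemma~\ref{lem:split} with
\[
e=e_2\le\frac{2\phi}{1-\phi},\qquad \mu\le\frac12,\qquad
\bar U[S]\le\phi\Delta.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:split} to an optimal solution of the SEP relaxation.
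Interchanging the constraints and replacing $\theta$ by $1-\theta$ exchanges
$e_1$ and $e_2$. So we may assume that $e_2\le e_1$, and then $\mu\le1/2$. By
\eqref{eq:dual}, $\phi\Delta\ge\kappa\Delta+(1-\kappa)\bar U[S]$. This gives
$e/(2+e)\le\kappa\le\phi$ and
$\bar U[S]\le\Delta(\phi-\kappa)/(1-\kappa)\le\phi\Delta$.
\end{proof}

\section{A guaranteed improvement}\label{sec:guarantee}

In this section we specialize to \eqref{eq:balls}. The resulting bound does not
involve the dimensions, and it depends on $c$, $d$, $Q$ and $P$ only through
$\Delta$.

\begin{theorem}\label{thm:guarantee}
Every instance of \eqref{eq:balls} has $\Delta\le\norm{R}$. If $\Delta>0$, then
\[
\zsep-\zshor\ \ge\ \frac{\Delta^{3/2}}{8\norm{R}^{1/2}}.
\]
\end{theorem}

\begin{proof}
Put $\rho=\norm{R}$. Let $U\in\Scal$, and let $\hat x,\hat y,X,Y,V$ be its
blocks corresponding to $x,y,xx^T,yy^T,yx^T$. The Shor relaxation of a single
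ball equals the lifted convex hull \cite{SZ}, so $(\hat x,X)$ and $(\hat y,Y)$
are the moments of probability distributions on the two balls. The moment
matrix of their product lies in $\Hcal$, and differs from $U$ only in having
$\hat y\hat x^T$ in place of $V$. The Schur complement of $U_{00}$ in $U$ is
positive semidefinite, with off-diagonal block $V-\hat y\hat x^T$ and diagonal
blocks of trace at most one. Hence $\norm{V-\hat y\hat x^T}_*\le1$, and
therefore $\Delta\le\rho$.

It remains to show that $\phi\ge\frac18\sqrt{\Delta/\rho}$. As $\Delta\le\rho$,
we may assume that $\phi<1/8$. Apply Corollary~\ref{cor:split}, and write the
line as $\xi(\theta)=(x(\theta);y(\theta))$. There are vectors $a_0,a_1,a_2$
such that
\[
S(x(s),y(t))=\norm{a_0+sa_1+ta_2}^2\quad\text{for all }s,t\in\Rbb.
\]
Comparing the coefficients of $st$ in \eqref{eq:dual} gives
$2a_1^Ta_2=(y(1)-y(0))^TR(x(1)-x(0))$, so $|a_1^Ta_2|\le2\rho$. Put
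$a=a_1+a_2$. Then $\norm{a_2}^2\le\norm{a_2}\norm{a}+2\rho$, which implies
$\norm{a_2}\le\norm{a}+\sqrt{2\rho}$. Also
\[
\bar U[S]=\norm{a_0+\mu a}^2+v\norm{a}^2.
\]
The point $(x(0);y(-e))$ is a corner, so $\Delta\le\norm{a_0-ea_2}^2$ by
\eqref{eq:dual}. The Cauchy--Schwarz inequality and the formula for $v$ now
give
\begin{align*}
\sqrt\Delta&\le\norm{a_0+\mu a}+(\mu+e)\norm{a}+e\sqrt{2\rho}\\
&\le\Big(\bar U[S]\Big(1+\frac{(\mu+e)^2}{v}\Big)\Big)^{1/2}+e\sqrt{2\rho}
\ =\ \Big(\bar U[S]\,\frac{1+e}{1-\mu}\Big)^{1/2}+e\sqrt{2\rho}.
\end{align*}
Since $\phi<1/8$, we have $e\le16\phi/7<2/7$. The first term on the right is
therefore at most $\sqrt{9\Delta/28}<0.57\sqrt\Delta$, and the second is at
most $3.24\,\phi\sqrt\rho$. The result follows because $0.43/3.24>1/8$.
\end{proof}

\section{A limit for all semidefinite relaxations}\label{sec:limit}

By an \emph{SDP relaxation} of $F$ we mean a set
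\[
\Rcal=\{\pi(w): M(w)\succeq0\},\qquad \Hcal\subseteq\Rcal\subseteq\Scal,
\]
where $\pi$ is an affine map and $M$ is an affine symmetric matrix pencil. The
order of $M$, the number of variables and the real coefficients are
unrestricted. We put $z_\Rcal=\inf\{U[f]:U\in\Rcal\}$. The requirement
$\Rcal\subseteq\Scal$ costs nothing, since adding the Shor constraints can only
improve the bound. The definition covers $\Rcal_{\SEP}$, each level of the
Lasserre hierarchy \cite{Las}, and relaxations built from a fixed finite
subdivision of $F$.

\subsection{Sums of squares near the boundary}

We need three preliminary facts. The first is a form of the factorization
theorem of \cite{GPT}, and the proof is the one used for exact representations
in \cite{Faw,Sch18}. Standard properties of semialgebraic functions can be
found in \cite{BCR}.

\begin{lemma}\label{lem:sos}
For every SDP relaxation $\Rcal$ there is a finite-dimensional space $\Ucal$ of
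bounded semialgebraic functions on $F$ such that, for every quadratic $f$, the
function $f-z_\Rcal$ is a sum of squares of elements of $\Ucal$.
\end{lemma}

\begin{proof}
After restricting $w$ to the affine hull of its feasible set and deleting the
common kernel of the matrices $M(w)$, we may assume that $M$ is strictly
feasible. For each $f$, duality then gives $B\succeq0$ with
$\pi(w)[f]-z_\Rcal=\langle B,M(w)\rangle$ for all $w$. Choose a semialgebraic
map $\xi\mapsto w(\xi)$ on $F$ with $\pi(w(\xi))=U_\xi$ and
$M(w(\xi))\succeq0$. Then
\[
f(\xi)-z_\Rcal=\norm{B^{1/2}M(w(\xi))^{1/2}}_F^2 .
\]
The functions that are squared here lie in the span of the entries of
$M(w(\xi))^{1/2}$, and they are bounded because $f$ is bounded on $F$. Let
$\Ucal$ consist of the bounded functions in this span.
\end{proof}

We will use these functions only on the product of a circle and a disk,
\[
G=\{(x,y)\in\Rbb^2\times\Rbb^2:\norm{x}=1,\ \norm{y}\le1\}.
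\]
On the part of $G$ where $x_2>0$ and $y_2>0$ we use the coordinates
$(x_1,y_1,t)$, with $t=1-\norm{y}^2$. The second fact is a case of Puiseux's
theorem with parameters \cite{Paw}.

\begin{lemma}\label{lem:puiseux}
Let $\Ucal$ be a finite-dimensional space of bounded semialgebraic functions on
$G$. After suitable rotations of $x$ and of $y$, there are an integer $N\ge1$
and a number $r>0$ such that each $u\in\Ucal$ satisfies
\[
u=\tilde u(x_1,y_1,t^{1/N})\quad\text{for }|x_1|<r,\ |y_1|<r,\ 0<t<r^N.
\]
Here $\tilde u$ is holomorphic on the polydisk of radius $r$ about
$0\in\Cbb^3$ and has real Taylor coefficients.
\end{lemma}

\begin{proof}
Each element $u$ of a basis of $\Ucal$ satisfies a squarefree polynomial
equation $p(x_1,y_1,t,u)=0$, and is continuous outside the zero set of a
nonzero polynomial. Multiply together, over the basis, these last polynomials
and the leading coefficients and discriminants of the $p$ with respect to $u$.
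The product has the form $t^kD(x_1,y_1,t)$ with $D(x_1,y_1,0)\not\equiv0$.
Choose a point with $t=0$ in our coordinate chart, and a small complex polydisk
about it on which $D\ne0$.

Over this polydisk, with $\{t=0\}$ removed, the roots of each $p$ form a finite
unramified covering. The fundamental group of the base is $\mathbb{Z}$, so
after a substitution $t=s^N$ all roots become single-valued holomorphic
functions. They have at most poles along $s=0$, because a root multiplied by
the leading coefficient is bounded. By continuity, $u$ agrees with one root on
the connected set of real points with $s>0$. Since $u$ is real and bounded,
that root has real coefficients and no pole.

Finally rotate $x$ and $y$ so that the chosen point becomes $x=y=(0,1)$. This
preserves $t$, and the old coordinates are real analytic functions of the new
ones, so the representation persists on a smaller polydisk.
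\end{proof}

The third fact says that bounds on a small arc propagate to compact sets,
uniformly in an analytic parameter. Inequalities of this type are well known
(compare \cite{RY}), and we give a direct proof of the version that we need.

\begin{lemma}\label{lem:interp}
Let $X$ be a connected Riemann surface, $J\subset X$ an arc, and $X_0\subset X$
a compact set. Let $\mathcal V$ be a finite-dimensional space of holomorphic
functions on $X\times\{\delta\in\Cbb:|\delta|<\delta_1\}$. There are
$p_1,\dots,p_k\in J$ and a constant $C$ such that, for all sufficiently small
$\delta\ne0$,
\[
|u(p,\delta)|^2\le C\sum_{l=1}^k|u(p_l,\delta)|^2
\quad\text{for all }u\in\mathcal V,\ p\in X_0.
\]
\end{lemma}

\begin{proof}
Assume $\mathcal V\ne0$ and fix a basis $(u_i)$. Let $k$ be the largest size of
a determinant $D(p_1,\dots,p_k,\delta)=\det[u_{i_j}(p_l,\delta)]_{j,l=1}^k$
that is not identically zero. Fix such a $D$, and write $D=\delta^\nu D_0$ with
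$D_0$ holomorphic and $D_0(\cdot,0)\not\equiv0$. By the identity theorem,
applied in one variable at a time, there are $p_l\in J$ with
$D_0(p_1,\dots,p_k,0)\ne0$.

For small $\delta\ne0$ the $k$ vectors $(u_i(p_l,\delta))_i$ are independent.
They span every vector $(u_i(p,\delta))_i$, since all larger determinants
vanish. By Cramer's rule, every $u\in\mathcal V$ satisfies
\[
u(p,\delta)=\sum_{l=1}^k
\frac{D_0(p_1,\dots,p_{l-1},p,p_{l+1},\dots,p_k,\delta)}
     {D_0(p_1,\dots,p_k,\delta)}\,u(p_l,\delta).
\]
The coefficients are bounded for $p\in X_0$ and small $\delta$.
\end{proof}

\subsection{A family of instances}

For $K\ge8$ and $0<\delta\le1$, define an affine map of the plane and a
quadratic function on $\Rbb^2\times\Rbb^2$ by
\begin{align}
Y_\delta(x)&=\big(K(1-x_2)-2x_1,\ x_2+\delta\big),\nonumber\\
f_\delta(x,y)&=\norm{y-Y_\delta(x)}^2+(1-\norm{x}^2)+\delta^2x_1^2.
\label{eq:family}
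\end{align}
The first two terms vanish on the curve
$\Gamma_\delta=\{(x,y)\in G: y=Y_\delta(x)\}$. To describe this curve,
parametrize the circle by
\[
x_1(a)=\frac{2Ka}{K^2+a^2},\qquad x_2(a)=\frac{K^2-a^2}{K^2+a^2}.
\]
Then $K(1-x_2)=ax_1$. The point $y=Y_\delta(x(a))$ has first coordinate
$y_1(a)=(a-2)x_1(a)$, and its slack $t=1-\norm{y}^2$ equals
\begin{equation}\label{eq:T}
T_\delta(a)=x_1(a)^2(a-1)(3-a)-2\delta x_2(a)-\delta^2.
\end{equation}
For $\delta=0$ the curve consists of the arc $1\le a\le3$ and the isolated
point $a=0$, where $x_1=0$. For small $\delta>0$ the isolated point is gone,
and $T_\delta$ has two complex zeros near it. We will show that $z^*$ responds
to the loss of this point, while an SDP relaxation hardly does. A related
effect was found in \cite{Sch11}, where degree bounds for sums of squares grow
as a curve of genus one degenerates.

\begin{lemma}\label{lem:true}
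The minimum of $f_\delta$ over $\norm{x}\le1$, $\norm{y}\le1$ lies between
$\delta^2/(4K^2)$ and $\delta^2$.
\end{lemma}

\begin{proof}
The value at $x=y=(0,1)$ is $\delta^2$. Suppose that a feasible point has value
less than $\delta^2/(4K^2)$. Writing $\sigma=1-\norm{x}^2$ and
$Y=Y_\delta(x)$, we get
\[
|x_1|<\frac1{2K},\qquad \sigma<\frac{\delta^2}{4K^2},\qquad
\norm{Y}<1+\frac{\delta}{2K}.
\]
In particular $|x_2|>0.9$. If $x_2<0$ then $Y_1\ge K-1$, which is impossible,
so $x_2>0.9$. It follows that
$0\le K(1-x_2)\le K(\sigma+x_1^2)\le K\sigma+|x_1|/2$, and hence
$|Y_1|\ge|x_1|-K\sigma$. Therefore
\[
\norm{Y}\ge\norm{(x_1,x_2+\delta)}-K\sigma
\ge x^T(x_1;x_2+\delta)-K\sigma
=1+\delta x_2-(K+1)\sigma>1+\frac\delta2,
\]
a contradiction.
\end{proof}

For fixed $K$, the minimum of $x_1^2$ on $\Gamma_\delta$ stays bounded away
from zero as $\delta\downarrow0$. The next result shows that sums of squares
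from a fixed space certify only a bound of order $\delta$.

\begin{proposition}\label{prop:node}
Let $\Ucal$ and the coordinates be as in Lemma~\ref{lem:puiseux}. There are
$K\ge8$ and $C$ such that the following holds for all sufficiently small
$\delta>0$. If $\gamma\ge0$ and $x_1^2-\gamma=\sum_iu_i^2$ on $\Gamma_\delta$,
with finitely many $u_i\in\Ucal$, then $\gamma\le C\delta$.
\end{proposition}

\begin{proof}
On the complex disk $|a|\le4$, the functions $x_1$, $y_1$ and $T_0$ tend
uniformly to zero as $K\to\infty$. Fix $K\ge8$ so that $|x_1|<r$, $|y_1|<r$ and
$|T_0|<r^N/2$ there. Then $|T_\delta|<r^N$ on this disk for all small complex
$\delta$. For $u\in\Ucal$ put $\hat u(a,s)=\tilde u(x_1(a),y_1(a),s)$, which is
holomorphic for $|a|<4$, $|s|<r$. All constants below depend only on $\Ucal$
and $K$.

We first bound the $\hat u_i$ above a circle that surrounds $a=0$. Let $\Omega$
be the disk $|a|<4$ with the closed disks of radius $1/8$ about $0$, $1$ and
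$3$ removed, and let
\[
X=\{(a,s): a\in\Omega,\ s^N=T_0(a)\}.
\]
This is an unramified covering of $\Omega$. It is connected, because a loop
around the simple zero $a=1$ of $T_0$ permutes its $N$ sheets cyclically. Since
$|T_0|$ is bounded away from zero on $\Omega$, the principal root
$(T_\delta/T_0)^{1/N}$ is defined on $\Omega$ for all small complex $\delta$.
For $p=(a,s)\in X$ put
\[
u(p,\delta)=\hat u\big(a,\ s\,(T_\delta(a)/T_0(a))^{1/N}\big).
\]
These functions are holomorphic in $(p,\delta)$. As $p$ runs over the points of
$X$ above $a$, the second argument of $\hat u$ runs over the $N$th roots of
$T_\delta(a)$.

Let $J\subset X$ be the arc on which $3/2\le a\le5/2$ and $s>0$, and let $X_0$
be the part of $X$ above $|a|=1/4$. For small $\delta>0$ and $p\in J$, the
number $u(p,\delta)$ is the value of $u$ at the point
$(x(a),Y_\delta(x(a)))\in\Gamma_\delta$. So the identity
\begin{equation}\label{eq:identity}
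\sum_iu_i(p,\delta)^2=x_1(a)^2-\gamma
\end{equation}
holds on $J$, and therefore on all of $X$. On $J$ the $u_i(p,\delta)$ are real
and the right side is at most one. Summing the inequality of
Lemma~\ref{lem:interp} over $i$ gives
\begin{equation}\label{eq:circle}
\sum_i|u_i(p,\delta)|^2\le C_1^2\quad\text{for }p\in X_0.
\end{equation}

We next pass to the inside of the circle by averaging over the sheets. For a
function $\psi(a,s)=\sum_j\psi_j(a)s^j$ holomorphic on $|a|<4$, $|s|<r$, define
\[
\langle\psi\rangle(a)=\frac1N\sum_{s^N=T_\delta(a)}\psi(a,s)
=\sum_j\psi_{jN}(a)\,T_\delta(a)^j,
\]
where roots are counted with multiplicity. The average is holomorphic on the
whole disk $|a|<4$, and it equals $\psi(a,0)$ wherever $T_\delta(a)=0$. Let
$h(a)$ be the vector with entries $\langle\hat u_i\rangle(a)$. Then $h(0)$ is
real, and $\norm{h(a)}\le C_1$ for $|a|=1/4$ by \eqref{eq:circle}. Cauchy's
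formula gives
\begin{equation}\label{eq:cauchy}
\norm{\operatorname{Im}h(a)}\le\norm{h(a)-h(0)}\le8C_1|a|
\quad\text{for }|a|\le1/8.
\end{equation}
By \eqref{eq:identity}, $\langle\sum_i\hat u_i^2\rangle(a)=x_1(a)^2-\gamma$ on
$\Omega$, and hence on the whole disk $|a|<4$.

For $|a|\le1/8$, formula \eqref{eq:T} shows that $|T_0(a)|$ is at least a
positive constant times $|a|^2$, while $|T_\delta(a)-T_0(a)|=O(\delta)$. By
Rouch\'e's theorem $T_\delta$ has a complex zero $a_\delta$ with
$|a_\delta|=O(\sqrt\delta)$. At this zero all averages are evaluations at
$s=0$, so
\[
\sum_ih_i(a_\delta)^2=x_1(a_\delta)^2-\gamma.
\]
Taking real parts and using \eqref{eq:cauchy}, we obtain
\[
\gamma\le|x_1(a_\delta)|^2+\norm{\operatorname{Im}h(a_\delta)}^2
=O(|a_\delta|^2)=O(\delta).\qedhere
\]
\end{proof}

We can now prove that the exponent in Theorem~\ref{thm:guarantee} cannot be
improved by any SDP relaxation.

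\begin{theorem}\label{thm:main}
Let $\min(m,n)\ge2$, and let $\Rcal$ be an SDP relaxation of the feasible set
of \eqref{eq:balls}. There are constants $C,g_0>0$, depending on $\Rcal$, such
that for every $g\in(0,g_0]$ some instance of \eqref{eq:balls} has
\[
\norm{R}=1,\qquad \Delta\ge g,\qquad z_\Rcal-\zshor\le Cg^{3/2}.
\]
\end{theorem}

\begin{proof}
Embed $G$ in $F$ using the first two coordinates of $x$ and of $y$, and
restrict the space $\Ucal$ of Lemma~\ref{lem:sos} to $G$. The rotations in
Lemma~\ref{lem:puiseux} preserve $F$, $\Scal$ and $\norm{R}$, so we may work in
the rotated coordinates. Take $K$ from Proposition~\ref{prop:node}, and use the
objective $f_\delta(x_1,x_2,y_1,y_2)$.

Since $1-x_1^2-x_2^2=q_1+\sum_{j>2}x_j^2$, this objective is $q_1$ plus a sum
of squares of affine functions. Hence $0\le\zshor\le z_\Rcal$. On
$\Gamma_\delta$ it equals $\delta^2x_1^2$, so by Lemma~\ref{lem:sos} we may
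apply Proposition~\ref{prop:node} with $\gamma=z_\Rcal/\delta^2$. Together with
Lemma~\ref{lem:true}, this gives
\[
0\le\zshor\le z_\Rcal\le C'\delta^3,\qquad z^*\ge\frac{\delta^2}{4K^2}
\]
for all small $\delta>0$. In particular $\Delta\ge\delta^2/(8K^2)$ for all
small $\delta>0$. The matrix of the bilinear part of $f_\delta$ is nonzero and
does not depend on $\delta$. Let $\rho$ be its norm. The objective
$f_\delta/\rho$ with $\delta^2=8K^2\rho g$ has the required properties.
\end{proof}

On these instances $\Rcal$ closes at most the fraction $C\sqrt g$ of the gap.
This has the following geometric consequence.

\begin{corollary}
If $\min(m,n)\ge2$ and $0<\epsilon\le1$, then no SDP relaxation of the feasible
set of \eqref{eq:balls} is contained in $\epsilon\Hcal+(1-\epsilon)\Scal$.
\end{corollary}

\begin{proof}
Such a relaxation would satisfy $z_\Rcal-\zshor\ge\epsilon\Delta$ for every
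objective.
\end{proof}

Theorem~\ref{thm:main} is consistent with the convergence of the Lasserre
hierarchy, which concerns absolute error. The instances in the theorem have
small gaps, and Theorem~\ref{thm:guarantee} shows that this is unavoidable for
any relaxation that includes the SEP constraint.

\section{The two-trust-region subproblem}\label{sec:ttrs}

In TTRS the boundaries of the two ellipsoids may be nearly tangent, and this
leads to a different exponent. We measure the scale of the objective by
$W=\max_Ff-\zshor$, so that $\Delta\le W$.

\begin{theorem}\label{thm:ttrs}
Every strictly feasible instance of \eqref{eq:ttrs} with $\Delta>0$ satisfies
\[
\zsep-\zshor\ \ge\ \frac{\Delta^2}{10\,W}.
\]
\end{theorem}

\begin{proof}
We may assume that $\phi<1$ and apply Corollary~\ref{cor:split}. On the line,
$S=\norm{a_0+\theta a}^2$ for some vectors $a_0$ and $a$, and
$\bar U[S]=\norm{a_0+\mu a}^2+v\norm{a}^2$. Since $v\ge\mu(1-\mu)\ge\mu^2$, we
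have $\norm{a_0}^2\le2\bar U[S]\le2\phi\Delta$. Evaluating \eqref{eq:dual} at
the feasible points $\theta=0$ and $\theta=1/2$ gives
\[
\Delta\le2\phi\Delta+\lambda_2\alpha_2e,\qquad
W\ge\lambda_2\alpha_2(1+2e)/4.
\]
The bound $e\le2\phi/(1-\phi)$ implies $e/(1+2e)\le2\phi$. Therefore
$\Delta\le2\phi\Delta+8\phi W\le10\phi W$.
\end{proof}

To see that the exponent is correct, consider the two-variable instance
\begin{equation}\label{eq:example}
\min\Big\{1-\norm{x}^2+3\delta(1-x_2)\,:\,\norm{x}\le1,\
x_1^2+\Big(\frac{1+x_2}{2}+\delta\Big)^2\le1\Big\}.
\end{equation}

\begin{proposition}\label{prop:example}
For $0<\delta\le10^{-3}$, the instance \eqref{eq:example} has
$0\le\zshor\le\zsep\le120\delta^2$ and $z^*\ge4\delta$. Consequently the SEP
constraint closes at most the fraction $30\delta$ of the gap, and
$\zsep-\zshor\le9\Delta^2/W$.
\end{proposition}

\begin{proof}
Here $y=(x_1,(1+x_2)/2+\delta)$. Every $U\in\Scal$ has $U[q_1]\ge0$ and
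$U[x_2]\le1$, so $\zshor\ge0$. A feasible point with $x_2\le-1/3$ has value at
least $4\delta$. Any other feasible point has $-1/3\le x_2\le1-2\delta$ and
value at least $y_2^2-x_2^2+3\delta(1-x_2)$. This expression is concave in
$x_2$ and is at least $4\delta$ at both ends of the interval. Thus
$z^*\ge4\delta$.

Let $U=\sum_jw_jU_{x^j}/(1+24\delta)$, with the following points and weights,
where $y^j$ is the value of $y$ at $x^j$:
\[
\begin{array}{c|c|c|c|c}
j&w_j&x^j&y^j&\tilde y^j\\ \hline
0&1&(0,1)&(0,1+\delta)&(0,1)\\
1&4\delta&(0,-1)&(0,\delta)&(0,\delta-1)\\
2,3&10\delta&(\pm4/5,-3/5)&(\pm4/5,\,1/5+\delta)&(\pm4/5,\,9/20+\delta)
\end{array}
\]
Then $U[q_1]=0$ and
$(1+24\delta)U[q_2]\ge-2\delta-\delta^2+4\delta(1-\delta^2)>0$, so
$U\in\Scal$. The relation
\[
(1;x^0)=-4(1;x^1)+\tfrac52(1;x^2)+\tfrac52(1;x^3)
\]
shows that $\sum_jw_j(1;y^j)(1;x^j)^T$ is unchanged when every $y^j$ is
replaced by $\tilde y^j$. All $x^j$ and $\tilde y^j$ lie in the unit disk, so
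$Z(U)\in\SEP(3,3)$. Hence $\zsep\le U[f]=120\delta^2/(1+24\delta)$.

It follows that $\phi\le\zsep/z^*\le30\delta$. Finally
$\Delta\ge4\delta-120\delta^2\ge3.88\delta$ and $W\le1+6\delta$, so
$120\delta^2\le9\Delta^2/W$.
\end{proof}

The Kronecker constraint does not help on \eqref{eq:example}. Its matrix in
\cite[Section 4.2]{BA26} is a linear function of $Z(U)$ that is positive
semidefinite on the generators of the SEP cone, so the matrix $U$ above
satisfies it.

Proposition~\ref{prop:example} concerns one relaxation and a varying pair of
ellipsoids. In dimension five and above, a single pair of ellipsoids limits all
SDP relaxations.

\begin{corollary}
Let $n\ge5$, and let $\Rcal$ be an SDP relaxation of the intersection of
ellipsoids
\[
F=\{(v;w)\in\Rbb^2\times\Rbb^{n-2}:\
2\norm{v}^2+\norm{w}^2\le3,\ \ \norm{v}^2+2\norm{w}^2\le3\}.
\]
There is a constant $C$ such that, for every sufficiently small $g>0$, some
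quadratic objective with coefficients bounded by $C$ has $\Delta\ge g$ and
$z_\Rcal-\zshor\le Cg^{3/2}$.
\end{corollary}

\begin{proof}
Let $s_1$ and $s_2$ be the slacks in the two constraints. The semialgebraic map
given by $v=x$ and $w=(y_1,y_2,\sqrt{1-\norm{y}^2},0,\dots,0)$ sends $G$ into
$\{s_1=s_2=0\}$. Pull back the space of Lemma~\ref{lem:sos} by this map, and
choose the rotations and $K$ as in Lemma~\ref{lem:puiseux} and
Proposition~\ref{prop:node}. The rotations preserve both ellipsoids. Take
\[
f=\norm{(w_1,w_2)-Y_\delta(v)}^2+\delta^2v_1^2+s_1+s_2.
\]
As in the proof of Theorem~\ref{thm:main}, $0\le\zshor\le z_\Rcal=O(\delta^3)$.

The image of $x=y=(0,1)$ shows that $z^*\le\delta^2$, so $s_1+s_2\le\delta^2$
at an optimal point. Since $1-\norm{v}^2=(2s_1-s_2)/3$ and
$1-\norm{w}^2=(2s_2-s_1)/3$, scaling $v$ and $w$ to unit length moves each of
them by at most $\delta^2$. This changes the vector
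$((w_1,w_2)-Y_\delta(v),\ \delta v_1)$ by $O(\delta^2)$. After the scaling its
norm is at least $\delta/(2K)$, by Lemma~\ref{lem:true}. Hence
$\sqrt{z^*}\ge\delta/(2K)-O(\delta^2)$, and $\Delta\ge\delta^2/(8K^2)$ for
small $\delta$. Take $\delta^2=8K^2g$.
\end{proof}

\section{Conclusion}

For a product of two balls of dimension at least two, the worst-case
improvement that the Lorentz separable constraint makes to the Shor bound has
order $\Delta^{3/2}$, and no fixed SDP relaxation achieves a better order as
$\Delta\to0$. The limit does not apply to methods that adapt the relaxation to
the objective, such as branching. For TTRS the SEP constraint has exponent two.
We do not know whether relaxations tailored to the two ellipsoids can attain an
exponent below two with a constant that is uniform over all pairs of
ellipsoids.

\end{document}
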